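# Identifiability and the Spike-and-Slab LASSO: Sharp Breakdown Thresholds with Gaussian Noise Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spike-and-Slab LASSO penalty is close to an ℓ₀ penalty, yet the rates proved for its global mode and posterior require design conditions of LASSO type. We study how far these conditions can be removed for the separable prior with a polynomially sharp spike. For arbitrary designs, we give a sufficient condition for the rates to hold at every signal strength, and a condition of the same form under which estimation fails. Our main result concerns designs whose inactive predictors are independent Gaussian noise, with polynomially more predictors than observations, a polynomially diffuse slab and mild conditions on the active predictors. There, the rates survive even with a zero compatibility number, but only up to a critical signal strength. Above it, a fixed fraction of n noise predictors is selected. We determine this fraction and the critical strength, including their constants. The posterior breaks down strictly before the mode does. For a standard Gaussian design with n ∼ 2ρq log(p/q), the rates hold for all q-sparse signals on a given support when ρ > 1, whereas strong signals cause a breakdown when ρ < 1.

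**Keywords:** Basis pursuit; Compatibility; Phase transition; Posterior concentration; Spike-and-slab.

## 1 Introduction

Consider the linear model

$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N_n(0,I_n),$$

with $p>n$ predictors, where $\beta_0$ vanishes outside a set $S$ of $q\ge1$ coordinates. The Spike-and-Slab LASSO (SSL) of Ročková and George (2018), henceforth RG, gives each coefficient a mixture of two Laplace densities: a spike with a large rate $\lambda_0$ and a slab with a small rate $\lambda_1$. Theorems 5–8 of RG bound the model size by a multiple of $q$ and the squared prediction error by a multiple of $q\log p$, for both the global mode and the posterior.

These bounds involve restricted eigenvalues and compatibility numbers, which an ℓ₀ penalty would not need for prediction. In a two-variable example (their Appendix D), RG observed that the LASSO and the SSL lead to the same identifiability condition, although their feasible regions have very different shapes. How much of the advantage of ℓ₀ does the SSL actually inherit?

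The answer depends on the size of the signal. The SSL charges a bounded fee for each active coordinate, plus $\lambda_1$ times the ℓ₁ norm. If many irrelevant predictors can imitate $X\beta_0$ with a smaller ℓ₁ norm, a large enough signal will pay their fees. We make this trade-off precise in three steps.

1. For an arbitrary design, we replace the compatibility number by an *excess dimension*, which charges each direction for the predictors it uses. One version of it bounds the rates, and a version with different constants bounds the estimation error from below (Theorem 1).
2. When the inactive predictors are Gaussian noise, and under the growth conditions of Section 4.1, we find the exact signal strength at which the mode breaks down. At that point, its size jumps from $O(q)$ to an explicit fraction of $n$ (Theorem 2).
3. In the same setting we find the exact threshold for the posterior, which is strictly smaller. Between the two thresholds, the mode attains the rates of RG while the posterior concentrates on models of size proportional to $n$.

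Earlier upper bounds for Laplace slabs take one of two routes. Castillo, Schmidt-Hieber and van der Vaart (2015), like RG, assume compatibility. Chae, Lin and Dunson (2019) and Jeong and Ghosal (2021) restrict the signal, so that $\lambda_1\|\beta_0\|_1=O(q\log p)$. In our setting the transition occurs at the larger order $n\log p$, where neither route applies. Other priors avoid the issue by adapting the slab to the design (Gao, van der Vaart and Zhou, 2020).

The closest lower bound is that of Bellec (2018), who used large signals to show that compatibility is unavoidable for the LASSO. Part (ii) of Theorem 1 adapts that idea to a nonconvex penalty and to a posterior. The null space property (Cohen, Dahmen and DeVore, 2009) and the sample size $2q\log(p/q)$ (Donoho and Tanner, 2009) are familiar from basis pursuit, where success does not depend on the scale of the signal. We know of no earlier sharp threshold above which a spike-and-slab mode or posterior fails.

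Section 2 describes the prior. Section 3 treats arbitrary designs and Section 4 presents the thresholds. Section 5 concludes with a discussion. Proofs are in the Appendix.

## 2 The Separable SSL Prior

We write $|\cdot|$ for the ℓ₁ norm of a vector or the size of a set, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_0$ for the number of nonzero entries. Under the prior $\Pi$, the coefficients are independent with density

$$\pi(t)=\theta\psi_1(t)+(1-\theta)\psi_0(t),\qquad \psi_i(t)=\tfrac{\lambda_i}{2}e^{-\lambda_i|t|}.$$

Let $p^\star_\theta(t)=\theta\psi_1(t)/\pi(t)$, and let $\delta>0$ solve $p^\star_\theta(\delta)=1/2$. As in RG, the generalized dimensionality of $\beta$ is the size of $\gamma(\beta)=\{j:|\beta_j|>\delta\}$. Throughout, $p\to\infty$, $n<p$, and

$$\frac{1-\theta}{\theta}\asymp p^a,\quad \lambda_0\asymp p^d,\quad \frac{\sqrt n}{p}\le\lambda_1\le4\sqrt{n\log p},\quad \max_j\|X_j\|^2\le 2n, \tag{2.1}$$

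with fixed $a,d\ge2$. This includes the calibration used by RG for the posterior.

Denote by $\hat\beta$ any global posterior mode and by $\hat q$ its number of nonzero entries. Lemma A.1 shows that $\hat q=|\gamma(\hat\beta)|$. The fees per active coordinate turn out to be

$$B_M=\log\frac1{p^\star_\theta(0)}=\log\Big(1+\frac{(1-\theta)\lambda_0}{\theta\lambda_1}\Big),\qquad B_P=\log\frac{\sqrt n}{\theta\lambda_1}$$

for the mode and the posterior, respectively. They differ because the mode compares heights of the density, whereas the posterior compares masses.

Put $L(\beta)=\|X(\beta-\beta_0)\|^2$ and

$$\mathcal R(r)=\{\beta:\ |\gamma(\beta)|\le r,\ \ L(\beta)\le r\log p\}.$$

We say that the mode *concentrates on* a set $A$ if $P(\hat\beta\in A)\to1$, and that the posterior does so if $\Pi(A\mid Y)\to1$ in probability. The rates of RG correspond to concentration on $\mathcal R(Mq)$ for a constant $M$.

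## 3 Identifiability for Arbitrary Designs

For $c>0$ and $\omega\ge0$, define the excess dimension of $S$ by

$$\mathcal E(c,\omega)=\sup_{\Theta\ne0}\left\{\frac{\lambda_1^2\,\big(|\Theta_S|-|\Theta_{S^c}|+\omega|\Theta|\big)_+^2}{\|X\Theta\|^2\log p}-c\,\|\Theta_{S^c}\|_0\right\},$$

with $0/0=0$. The first term is an inverse compatibility ratio. The second discounts directions that need many inactive predictors. With $C_1=8(a+d+2)$, let

$$\mathcal E^+=\mathcal E(1/128,\,1/\log p),\qquad \mathcal E^-=\mathcal E(C_1,0).$$

**Theorem 1.** *Assume (2.1).*

*(i) There is a constant $M=M(a,d)$ such that the mode and the posterior concentrate on $\mathcal R(M(q+\mathcal E^+))$, uniformly over $\beta_0$ vanishing outside $S$.*

*(ii) If $\mathcal E^->t\ge C_1q$, there is a $\beta_0$ vanishing outside $S$ for which both concentrate on*

$$\Big\{\beta:\ |\beta-\beta_0|\ge \frac{t\log p}{5\lambda_1}\Big\}.$$

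To compare with RG, take $\|X_j\|^2=n$ and recall their compatibility number

$$\tilde\phi(S)=\inf\Big\{\frac{\sqrt q\,\|X\Theta\|}{\sqrt n\,|\Theta_S|}:\ |\Theta_{S^c}|\le5|\Theta_S|,\ \Theta_S\neq 0\Big\}.$$

Dropping the discount gives $\mathcal E^+\le2q\lambda_1^2/(n\tilde\phi(S)^2\log p)$ for large $p$. The rates therefore hold as soon as $\tilde\phi(S)\gtrsim\lambda_1/\sqrt{n\log p}$.

Some condition must nevertheless remain. If a null vector of $X$ has $|\Theta_S|>|\Theta_{S^c}|$, then $\mathcal E^-=\infty$ and the error in (ii) can be made arbitrarily large. Thus the null space property of basis pursuit, in its non-strict form, is necessary for estimation at every signal strength, however diffuse the slab in (2.1). We now ask how strong the signal must be for the failure to occur.

## 4 Sharp Breakdown Thresholds

### 4.1 Designs with Noise Predictors

Let $X=[X_S,G]$, where $X_S$ is deterministic and $G$ has independent $N(0,1)$ entries, independent of $\varepsilon$. Probabilities now refer to both $G$ and $\varepsilon$. We assume

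$$n=p^{\alpha+o(1)},\qquad \lambda_1=\sqrt n\,p^{-\ell+o(1)},\qquad 0<\alpha<1,\quad 0<\ell\le1. \tag{4.1}$$

A fixed $\lambda_1$ corresponds to $\ell=\alpha/2$. With $\mu=\inf_{h\neq0}\|X_Sh\|/|h|$, we also assume

$$q=o(n),\qquad \mu\ge p^{-o(1)},\qquad \lambda_1^2/\mu^2=O(q\log p). \tag{4.2}$$

The last condition says that the slab bias within the true model does not exceed the target rate.

Imitating a vector $v$ by the columns of $G$ takes ℓ₁ norm about $\|v\|/\tau$, where $\tau=\sqrt{2\log(p/n)}$. Up to constants, this is the quotient property of Gaussian matrices (Wojtaszczyk, 2010). Identifying $\beta_0$ with its restriction to $S$ where convenient, we therefore set

$$\Psi(b)=|\beta_0|-|b|-\frac{\|X_S(\beta_0-b)\|}{\tau},\qquad D=\max_{b\in\mathbb R^S}\Psi(b)\ge0.$$

Thus $D$ is the ℓ₁ norm that can be saved by handing part of the signal over to the noise predictors.

### 4.2 The Global Mode and the Posterior

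Define

$$f=\frac{\ell}{1-\alpha+\ell},\qquad \nu_P=f\,(a+\ell),\qquad \nu_M=f\,\Big(a+\ell+d-\frac\alpha2\Big).$$

**Theorem 2.** *Assume (2.1), (4.1), (4.2), and*

$$\lambda_1|\beta_0|=O(n\log p),\qquad \frac{\lambda_1D}{n\log p}\to\nu. \tag{4.3}$$

*The following statements hold for the mode with $\nu^\star=\nu_M$, and for the posterior with $\nu^\star=\nu_P$.*

*(i) If $\nu<\nu^\star$, it concentrates on $\mathcal R(Mq)$ for some constant $M$.*

*(ii) If $\nu>\nu^\star$, then for every $\zeta>0$ it concentrates on the set where*

$$(f-\zeta)n\le|\gamma(\beta)|\le(f+\zeta)n\quad\text{and}\quad \Psi(\beta_S)\ge(1-\zeta)D.$$

*On this set $|\beta-\beta_0|\ge(1-\zeta)D$. The lower bound on $|\gamma(\beta)|$ persists if $\beta_0$ is multiplied by any factor $c_p\ge1$.*

The fraction $f$ has a simple interpretation. At the critical strength, the signal must be imitated to relative precision $p^{-\ell}$. A given set of $k$ noise predictors achieves this with probability about $p^{-\ell(n-k)}$, and there are about $p^{(1-\alpha)k}$ such sets. These numbers balance at $k=fn$. Breakdown occurs when the saving $\lambda_1D$ exceeds the total fee, which is $fnB_M$ for the mode and $fnB_P$ for the posterior.

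Counting bounds of this kind are known in sparse approximation (Akçakaya and Tarokh, 2008). A main step of our proof is to show that the smallest possible support and the smallest possible ℓ₁ norm are attained *simultaneously* (Lemma B.4).

Since $\nu_M-\nu_P=f(d-\alpha/2)>0$, there is always a range of $\nu$ in which the posterior fails and the mode does not. For instance, $n=\sqrt p$, $\lambda_1=1$ and $a=d=2$ give $f=1/3$, $\nu_P=3/4$ and $\nu_M=4/3$.

### 4.3 Two Examples

**Corollary 1.** *Assume (2.1), (4.1), (4.2), and $\mu^2/\tau^2\to\rho\in(0,\infty)$.*

*(i) If $\rho>1$, the mode and the posterior concentrate on $\mathcal R(Mq)$ for some constant $M$, uniformly over $\beta_0$ vanishing outside $S$.*

*(ii) If $\rho<1$, then $\tilde\phi(S)=0$ with probability tending to one. If moreover $\|X_S\beta_0\|\sim\mu|\beta_0|$, then $D\sim(1-\sqrt\rho)|\beta_0|$. In the situation of Theorem 2(ii), there is then concentration on $\{|\beta_S|\le\zeta|\beta_0|\}$ for every $\zeta>0$.*

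**Example 1 (Standard Gaussian design).** Let all entries of $X$ be independent $N(0,1)$, let $n\sim2\rho q\log(p/q)$, and let the active coefficients have common magnitude $A$. Since $q=o(n)$, the singular values of $X_S$ are $(1+o_P(1))\sqrt n$. Hence $\mu^2\sim n/q\sim\rho\tau^2$, and under (2.1) and (4.1) the corollary applies conditionally on $X_S$. For $\rho<1$, the critical magnitude is

$$A^\star=\frac{2\rho(1-\alpha)\,\nu^\star}{1-\sqrt\rho}\cdot\frac{\log^2p}{\lambda_1}.$$

If $A/A^\star$ has a limit below one, the rates hold at a sample size where basis pursuit fails even without noise. If it has a finite limit above one, the active coordinates retain a vanishing fraction of their true ℓ₁ norm, and about $fn$ noise predictors take their place.

**Example 2 (Two collinear predictors).** Let $q=2$, $\lambda_1=1$, $\|X_1\|^2=\|X_2\|^2=n$, and $X_1'X_2=n-2\rho\tau^2$ with $0<\rho<1$. Take the active coefficients $(A,-A)$. Then $\mu^2=\rho\tau^2$ and

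$$A^\star=\frac{\nu^\star\, n\log p}{2(1-\sqrt\rho)}.$$

Thus the breakdown also occurs when $q\log p=o(n)$.

## 5 Discussion

For the designs of Section 4, the SSL inherits the advantage of ℓ₀ over a large but bounded range of signals. Sharpening the spike extends this range for the mode, but leaves the posterior threshold unchanged. Flattening the slab extends it for both, although no choice in (2.1) removes the limit.

Our results concern the separable prior with known noise variance. They describe the global mode, which need not be the output of a path-following algorithm. Above the threshold we establish failure in model size and coefficient estimation, and make no claim about prediction. The critical case $\nu=\nu^\star$ is left open.

## A Proofs of Section 3

Throughout, $p$ is large, $\omega=1/\log p$, and $c,C$ denote positive constants that may change from line to line. Put

$$\Lambda(\beta)=e^{\varepsilon'X(\beta-\beta_0)-L(\beta)/2},\qquad s(\beta)=\lambda_1(|\beta_0|-|\beta|),\qquad s^+(\beta)=s(\beta)+\omega\lambda_1|\beta-\beta_0|.$$

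With $\Theta=\beta-\beta_0$, the triangle inequality gives

$$s^+(\beta)\le\lambda_1\big(|\Theta_S|-|\Theta_{S^c}|+\omega|\Theta|\big). \tag{A.1}$$

Let $\beta^\gamma$ be $\beta$ with its coordinates outside $\gamma(\beta)$ set to zero. By (2.1), $\delta=O(p^{-2}\log p)$, so that $p\delta\sqrt{n\log p}\to0$. Hence, uniformly in $\beta$,

$$\lambda_1|\beta-\beta^\gamma|=o(1),\qquad \|X(\beta-\beta^\gamma)\|=o(1),\qquad L(\beta^\gamma)\le2L(\beta)+o(1). \tag{A.2}$$

Also by (2.1),

$$3.4\log p+\log2\le B_M\le(a+d+2)\log p,\qquad B_P+5\sqrt{\log p}+1\le(a+2)\log p.$$

The posterior is proportional to the measure $dN=e^{\lambda_1|\beta_0|}\Lambda\,d\Pi$. Following the device of Castillo et al. (2015), we reserve part of the Laplace tail for integration and write

$$dN=\Lambda(\beta)\,e^{s^+(\beta^\gamma)}\,d\tilde\Pi,\qquad d\tilde\Pi=e^{\lambda_1|\beta^\gamma|-\omega\lambda_1|\beta^\gamma-\beta_0|}\,d\Pi.$$

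The measure $\tilde\Pi$ does not depend on $X$ or $\varepsilon$. Since $\pi(t)\le\theta\lambda_1e^{-\lambda_1|t|}$ for $|t|>\delta$,

$$\tilde\Pi\{\gamma(\beta)=T\}\le(2\theta/\omega)^{|T|},\qquad \tilde\Pi(\mathbb R^p)\le2. \tag{A.3}$$

### A.1 Two Lemmas

**Lemma A.1.** *Every nonzero coordinate of $\hat\beta$ exceeds $\delta$ in absolute value. Moreover, for every $b\in\mathbb R^p$,*

$$W:=\log\Lambda(\hat\beta)+s(\hat\beta)-(B_M-\log2)\hat q\ \ge\ \log\Lambda(b)+s(b)-B_M\|b\|_0, \tag{A.4}$$

$$\log N(\mathbb R^p)\ \ge\ \log\Lambda(b)+s(b)-\big(B_P+5\sqrt{\log p}\big)\|b\|_0-1. \tag{A.5}$$

*Proof.* The coordinate penalty is

$$\kappa(t)=\log[\pi(0)/\pi(t)]=\lambda_1|t|+B_M+\log p^\star_\theta(t).$$

It is concave on $[0,\infty)$, with derivative $\lambda_1+(\lambda_0-\lambda_1)(1-p^\star_\theta(t))$.

Suppose that $t=\hat\beta_j\in(0,\delta]$, the negative case being symmetric. Then $n_j=\|X_j\|^2>0$, and $t$ maximizes $F(x)=zx-n_jx^2/2-\kappa(x)$ for some $z$. Stationarity gives

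$$z=n_jt+\kappa'(t)\ge n_jt+\lambda_1+(\lambda_0-\lambda_1)/2,$$

and concavity gives $F(t)\le n_jt^2/2$. However,

$$F\Big(\frac{z-\lambda_1}{n_j}\Big)\ge\frac{(z-\lambda_1)^2}{2n_j}-B_M\ge\frac{n_jt^2}2+\frac{(\lambda_0-\lambda_1)^2}{16n}-B_M>F(t),$$

a contradiction. Thus $p^\star_\theta(\hat\beta_j)>1/2$ whenever $\hat\beta_j\ne0$. Since $\kappa(t)\le\lambda_1|t|+B_M$ always, (A.4) follows from the optimality of $\hat\beta$.

For (A.5), let $T$ be the support of $b$ and $k=|T|$. Let $U$ have independent coordinates, uniform on $[-n^{-1/2},n^{-1/2}]$ in $T$, and distributed as $\pi$ conditioned on $[-\delta,\delta]$ elsewhere. Using $\pi\ge\theta\psi_1$ on $T$ and $\Pi(|\beta_j|>\delta)\le2\theta$,

$$N(\mathbb R^p)\ge(1-2\theta)^p\Big(\frac{\theta\lambda_1}{\sqrt n}\Big)^ke^{s(b)-k\lambda_1/\sqrt n}\,E_U\Lambda(b+U).$$

By Jensen's inequality, $\log E_U\Lambda(b+U)\ge\log\Lambda(b)-k/3-np\delta^2$. Together with $\lambda_1/\sqrt n\le4\sqrt{\log p}$, this gives (A.5). ∎

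In particular, $b=\beta_0$ yields

$$W\ge-(a+d+2)q\log p,\qquad N(\mathbb R^p)\ge p^{-(a+2)q}. \tag{A.6}$$

Let $P_T$ project onto the span of the columns in $T$. Let $\Omega$ be the event that $\|X'\varepsilon\|_\infty\le3\sqrt{n\log p}$ and $\|P_T\varepsilon\|^2\le2.5|T|\log p$ for all $T$. Since $P(\chi^2_k>2.5k\log p)\le p^{-1.2k}$, a union bound gives $P(\Omega)\to1$, uniformly in $X$.

On $\Omega$, taking $T=\gamma(\beta)\cup S$ and treating $\beta-\beta^\gamma$ as in (A.2), we get

$$\varepsilon'X(\beta-\beta_0)\le\|P_T\varepsilon\|\sqrt{L(\beta)}+o(1)(1+\|P_T\varepsilon\|).$$

Consequently, with $k=|\gamma(\beta)|$,

$$\log\Lambda(\beta)\le\min\big\{1.5(k+q)\log p,\ \ 3(k+q)\log p-L(\beta)/4\big\}. \tag{A.7}$$

For $r\ge q$, call a vector $b$ *$r$-tame* if

$$s^+(b)\le L(b)/32+\big(\|b\|_0/16+8r\big)\log p,$$

and let $\mathcal T_r=\{\beta:\beta^\gamma\text{ is }r\text{-tame}\}$.

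**Lemma A.2.** *On $\Omega$, if $\hat\beta\in\mathcal T_r$ then $W\le11r\log p-\{L(\hat\beta)+\hat q\log p\}/5$. In addition,*

$$E\Big[1_\Omega\int_{\mathcal T_r}e^{\{L(\beta)+|\gamma(\beta)|\log p\}/16}\,dN\Big]\le p^{9r}. \tag{A.8}$$

*Hence, for some $M=M(a,d)$, both $P(\hat\beta\in\mathcal T_r\setminus\mathcal R(Mr))$ and $E\,\Pi(\mathcal T_r\setminus\mathcal R(Mr)\mid Y)$ tend to zero.*

*Proof.* The bound on $W$ follows from the second bound in (A.7), tameness and $B_M-\log2\ge3.4\log p$.

For (A.8), let $k=|\gamma(\beta)|$. On $\Omega$ we have $\Lambda\le\Lambda^{1/2}p^{3(k+q)/4}$, and $E\Lambda(\beta)^{1/2}=e^{-L(\beta)/8}$. On $\mathcal T_r$, (A.2) gives $e^{s^+(\beta^\gamma)}\le2e^{L(\beta)/16}p^{k/16+8r}$. By (A.3), the left side of (A.8) is at most

$$2p^{3q/4+8r}\sum_{k\ge0}\big(2\theta p^{15/8}\log p\big)^k\le p^{9r}.$$

The last statement follows from (A.6). ∎

### A.2 Proof of Theorem 1

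(i) We may assume $r=q+\mathcal E^+<\infty$. By (A.1), every $b$ satisfies

$$s^+(b)\le\sqrt{L(b)\,\big(\mathcal E^++\|b\|_0/128\big)\log p}\le L(b)/32+\big(8\mathcal E^++\|b\|_0/16\big)\log p.$$

Thus $\mathcal T_r=\mathbb R^p$, and Lemma A.2 applies.

(ii) There is a $\Theta$ such that, with $m=\|\Theta_{S^c}\|_0$ and $g=\lambda_1(|\Theta_S|-|\Theta_{S^c}|)>0$,

$$g^2>(t+C_1m)\|X\Theta\|^2\log p.$$

Rescale $\Theta$ so that $g=(t+C_1m)\log p$. Then $\|X\Theta\|^2<g$ and $(a+d+2)(q+m)\log p\le g/8$.

Take $\beta_0=-\Theta_S$ and $b=\beta_0+\Theta$, so that $s(b)=g$ and $\|b\|_0=m$. By Chebyshev's inequality, $\log\Lambda(b)\ge-5g/8$ with probability tending to one. On this event and $\Omega$, (A.4) and (A.7) give

$$\lambda_1|\hat\beta-\beta_0|\ge s(\hat\beta)\ge3g/8-B_Mm-1.5q\log p\ge g/4,$$

and (A.5) gives $N(\mathbb R^p)\ge e^{g/4}$.

On $A=\{\lambda_1|\beta-\beta_0|<g/5\}$ we have $s^+(\beta^\gamma)\le0.22g$. Since $E\Lambda=1$, (A.3) yields $EN(A)\le2e^{0.22g}$. Hence $\Pi(A\mid Y)\to0$ in probability. As $g\ge t\log p$, the claim follows. ∎

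## B Proofs of Section 4

We assume (2.1), (4.1) and (4.2). Write $V$ for the span of $X_S$. We shall use the identities

$$(1-f)\ell=(1-\alpha)f,\qquad \ell+(a-1+\alpha)f=\nu_P, \tag{B.1}$$

together with $fB_M\sim\nu_M\log p$ and $fB_P\sim\nu_P\log p$.

### B.1 Limits on Imitation by Noise

**Lemma B.1.** *With probability tending to one, all columns of $G$ have squared norm at most $2n$, and the following hold for all $v\in V$ and all $u$, where $m=\|u\|_0$.*

*(a) If $m\le fn$, then $\|v\|\le C\binom pm^{1/(n-m-q)}\|v-Gu\|$.*

*(b) $\|v\|\le(1+o(1))\tau|u|+2\|v-Gu\|$.*

*(c) If $m\ge n/\log p$, then $\|Gu\|\le4\sqrt{m\log p}\,\|u\|$.*

*Proof.* The bound on the columns and part (c) follow by union bounds from $P(\|G_T\|_{\rm op}>\sqrt n+\sqrt{|T|}+x)\le e^{-x^2/2}$.

(a) Fix $T$ of size $m\le fn$ and a unit vector $v$. The span of $G_T$ is a uniformly random subspace. By Lemma 2.2 of Dasgupta and Gupta (2003), its distance from $v$ is at most $2\eta$ with probability at most

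$$\{4e\eta^2n/(n-m)\}^{(n-m)/2}\le C_0^n\eta^{n-m}.$$

The unit sphere of $V$ has an $\eta$-net of size $(3/\eta)^q$. Thus the probability that some unit $v\in V$ lies within $\eta$ of some such span is at most $\binom pm3^qC_0^n\eta^{n-m-q}$. For $1/\eta=C\binom pm^{1/(n-m-q)}$ with $C$ large, this is at most $e^{-n}$. Now sum over $m$.

(b) Define

$$H=\sup\{x'Gw-\tau|w|:\ x\in V,\ \|x\|=1,\ \|w\|\le1\}.$$

On this index set, $\|xw'-\tilde x\tilde w'\|_F^2\le\|x-\tilde x\|^2+\|w-\tilde w\|^2$. The Sudakov–Fernique inequality for Gaussian processes with equal means therefore gives, with $Z\sim N(0,1)$,

$$EH\le\sqrt q+\big\{pE(|Z|-\tau)_+^2\big\}^{1/2}\le\sqrt q+C\sqrt{n/\tau^3}=o(\sqrt n).$$

Since $H\geq0$, it follows that $H=o_P(\sqrt n)$. By Theorem 1 of Raskutti, Wainwright and Yu (2010), with probability tending to one,

$$\sqrt n\|u\|\le4\|Gu\|+36\sqrt{\log p}\,|u|\quad\text{for all }u.$$

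For $x=v/\|v\|$, using $\tau\asymp\sqrt{\log p}$, we obtain

$$\|v\|-\|v-Gu\|\le x'Gu\le\tau|u|+H\|u\|\le(1+o(1))\tau|u|+o(1)\big(\|v\|+\|v-Gu\|\big).$$

Rearranging proves (b). ∎

**Lemma B.2.** *Fix $\xi\in(0,f)$. There is an $r=O(q)$ such that, on the event of Lemma B.1 and whatever $\beta_0$ is, every $b$ that is not $r$-tame satisfies*

$$\|b_{S^c}\|_0>(f-\xi)n\quad\text{and}\quad\|b_{S^c}\|>p^{\ell-\xi}. \tag{B.2}$$

*If $\lambda_1|\beta_0|=O(n\log p)$, then also, uniformly over all $b$,*

$$s^+(b)\le\lambda_1\Psi(b_S)_++L(b)/32+o(n\log p). \tag{B.3}$$

*Proof.* Put $u=b_{S^c}$, $m=\|u\|_0$ and $v=X_S(\beta_0-b_S)$, so that $L=L(b)=\|v-Gu\|^2$. By (A.1), $s^+(b)\le2\lambda_1\|v\|/\mu$. There are three ways in which (B.2) can fail.

*Case 1: $m\le n/\log p$.* Part (a) gives $\|v\|\le C\sqrt L$. Hence, by (4.2),

$$s^+(b)\le L/32+C\lambda_1^2/\mu^2\le L/32+Cq\log p.$$

*Case 2: $n/\log p<m\le(f-\xi)n$.* By (B.1), $\binom pm^{1/(n-m-q)}\le p^{\ell-c}$ for some $c>0$. Part (a), (4.1) and (4.2) give

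$$s^+(b)\le\sqrt{nL}\,p^{-c+o(1)}\le L/32+(m\log p)/16.$$

*Case 3: $m>(f-\xi)n$ and $\|u\|\le p^{\ell-\xi}$.* Part (c) gives

$$s^+(b)\le2\lambda_1\sqrt L/\mu+\sqrt{nm}\,p^{-\xi+o(1)}\le L/32+Cq\log p+m.$$

In each case $b$ is $r$-tame for a suitable $r=O(q)$.

For (B.3), note that $\lambda_1|b-\beta_0|\le2\lambda_1|\beta_0|-s(b)$, whence $s^+(b)\le(1-\omega)s(b)+o(n\log p)$. This suffices when $s(b)\le0$. Otherwise $|u|\le|\beta_0|$, and part (b) yields

$$s(b)\le\lambda_1\Psi(b_S)+o(\lambda_1|\beta_0|)+2\lambda_1\sqrt L/\tau.$$

The last term is at most $L/32+o(n)$. ∎

### B.2 Attaining Both Limits

We use the spread lemma of Frankston, Kahn, Narayanan and Park (2021, Theorem 1.6), in the following form. Suppose a probability measure on the $k$-subsets of a finite set $\mathcal X$ gives mass at most $R^{-|J|}$ to the subsets containing $J$, for every $J$. Then, for an absolute constant $C$ and all large $k$, a uniformly random subset of $\mathcal X$ of size at least $C|\mathcal X|(\log k)/R$ contains a set in the support with probability at least $3/4$.

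**Lemma B.3.** *Let $z_1,z_2,\dots$ be i.i.d., and let $w(z_1,\dots,z_k)$ be symmetric, with values in $[0,1]$ and $Ew>0$. Suppose that $K\ge1$ and, almost surely,*

$$E[w\mid z_1,\dots,z_j]\le K^jEw\qquad(1\le j\le k).$$

*For large $k$, with probability at least $1/2$, the first $\lceil CkK\log k\rceil$ variables include $k$ at which $w>0$. Here $C$ is absolute.*

*Proof.* Draw $z_1,\dots,z_Q$, and weight the $k$-subsets of $\{1,\dots,Q\}$ in proportion to $w$. Let $U_J$ be the average of $w$ over the subsets containing $J$. Given $z_J$, this is a bounded U-statistic with mean at most $K^{|J|}Ew$.

Let $Q\to\infty$ with everything else fixed. Hoeffding's inequality and a union bound show that, with probability tending to one, $U_\emptyset\ge Ew/2$ and $U_J\le2K^{|J|}Ew$ for all $J$. The subsets containing a nonempty $J$ then have mass at most $4(kK/Q)^{|J|}$. The spread lemma thus applies with $R=Q/(4kK)$. Finally, a uniformly random subsample is itself an i.i.d. sample. ∎

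**Lemma B.4.** *For every $\zeta>0$ there is an $\ell'>\ell$ with the following property. For any deterministic unit vector $v$, with probability tending to one, there is a $u$ such that*

$$\|u\|_0\le(f+\zeta)n,\qquad |u|\le(1+\zeta)/\tau,\qquad \|v-Gu\|\le p^{-\ell'}.$$

*Proof.* Fix $f'\in(f,1)$ with $f'<f+\zeta/2$. By (B.1), we can choose $\xi\in(0,1/2)$ and $\ell'>\ell$ such that $2\xi<\zeta/2$, $(1-\xi)^{-1}<1+\zeta$, and

$$(1-f')\ell'<(1-\xi)(1-\alpha-\xi)f'. \tag{B.4}$$

Split the columns of $G$ into three batches of nearly equal size. For a unit vector $x$ independent of a batch, write its columns as $G_j=g_jx+z_j$. The $g_j$ are standard normal, and the $z_j$ are standard Gaussian in $x^\perp$, all independent. We describe two ways to approximate $x$. All statements hold with probability tending to one.

*Coarse step.* At least $k_1=\lceil\xi n\rceil$ columns have $g_j\ge(1-\xi)\tau$, since their expected number exceeds $np^c$. Give the first $k_1$ of them the common coefficient $1/\sum g_j$, where the sum is over these columns. This matches the component along $x$ with ℓ₁ norm at most $1/\{(1-\xi)\tau\}$. The residual has norm $\|\sum z_j\|/\sum g_j\le4/(\sqrt\xi\,\tau)$.

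*Fine step.* Keep the columns with $g_j\ge1$, of which there are at least $cp$. Put $k=\lceil f'n\rceil$, $\eta=p^{-\ell'}$ and $\sigma=\eta\sqrt k$. For the $(n-1)\times k$ matrix $Z=[z_1,\dots,z_k]$, define

$$w_0(Z)=\int_{[1,2]^k}e^{-\|Zy\|^2/(2\sigma^2)}\,dy.$$

Let $w(Z)$ be the same integral restricted to $\|Zy\|\le2\sigma\sqrt n$, multiplied by the indicator of $\det(Z'Z)\ge(c_0n)^k$. Here $c_0>0$ is a small constant. We have

$$Ew_0=\int_{[1,2]^k}\big(1+\|y\|^2/\sigma^2\big)^{-(n-1)/2}dy\ge(\eta/3)^n.$$

To compare $w$ with $w_0$, fix $y$ and tilt the law of $Z$ by $e^{-\|Zy\|^2/(2\sigma^2)}$. Under the tilted law, $Z=Z_0(I+yy'/\sigma^2)^{-1/2}$ with $Z_0$ standard Gaussian. The entries of $Zy$ then have variance at most $\sigma^2$, and

$$\det(Z'Z)\ge\det(Z_0'Z_0)/(1+4/\eta^2).$$

The smallest singular value of $Z_0$ exceeds $c\sqrt n$ with probability tending to one, and $1+4/\eta^2\le2^k$. Thus both restrictions hold with tilted probability at least $1/2$, uniformly in $y$. It follows that $Ew\ge Ew_0/2$.

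We now check the condition of Lemma B.3 with $K=p^{1-\alpha-\xi}$. Let $J=\{1,\dots,j\}$. If $j\le(1-\xi)k$, integrating out the other columns gives

$$E[w\mid z_J]\le\int_{[1,2]^k}\Big(1+\frac{\|y_{J^c}\|^2}{\sigma^2}\Big)^{-\frac{n-1}2}dy\le\Big(1+\frac{4j}{k-j}\Big)^{n/2}Ew_0\le C^jEw\le K^jEw.$$

If $j>(1-\xi)k$, we use the determinant instead. Extending the integral to $\mathbb R^k$ shows that

$$w\le(2\pi\sigma^2)^{k/2}(c_0n)^{-k/2}\le(C\eta)^k.$$

Hence, by (B.4), $w/Ew\le C^np^{\ell'(n-k)}\le K^{(1-\xi)k}\le K^j$.

Lemma B.3 needs only $p^{1-\xi+o(1)}$ columns, so we can make an unbounded number of independent attempts. We thus find $k$ columns and $y\in[1,2]^k$ with $\|\sum y_jz_j\|\le2\eta\sqrt{kn}$. The coefficients $y_j/\sum_iy_ig_i$ have ℓ₁ norm at most one and approximate $x$ within $C\eta$.

*Assembly.* Apply the coarse step to $v$ with the first batch, and again to the rescaled residual with the second. This uses ℓ₁ norm at most $1/\{(1-\xi)\tau\}+O(\tau^{-2})$ and leaves a residual of norm $O(\tau^{-2})$. Apply the fine step to that residual with the third batch. This adds $O(\tau^{-2})$ to the ℓ₁ norm and leaves an error $O(\eta\tau^{-2})\le\eta$. The total number of columns is $2k_1+k\le(f+\zeta)n$. ∎

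### B.3 Proof of Theorem 2

We work on $\Omega$, on the event of Lemma B.1, and on $\{\|\varepsilon\|^2\le2n\}$. There, $\log\Lambda(\beta)\le2n-L(\beta)/4$. Fix a small $\xi>0$ and take $r=O(q)$ from Lemma B.2. Lemma A.2 applies conditionally on $G$.

*Step 1: Upper bounds.* By (B.3),

$$W\le\lambda_1\Psi(\hat\beta_S)_+-(B_M-\log2)\hat q+o(n\log p). \tag{B.5}$$

For fixed $x>0$ and $y\in[0,1]$, let

$$A(x,y)=\{\beta\notin\mathcal T_r:\ |\gamma(\beta)|\ge xn,\ \ \Psi(\beta_S)\le yD\}.$$

Replacing $\beta$ by $\beta^\gamma$ changes $\lambda_1\Psi$ by $o(n)$. By Lemma B.2 and (A.2), therefore,

$$N(A(x,y))\le p^{(y\nu+o(1))n}\int_{|\gamma(\beta)|\ge xn,\ \|\beta_{S^c}\|>p^{\ell-\xi}}e^{-L(\beta)/8}\,d\tilde\Pi.$$

Neither $\tilde\Pi$ nor this domain depends on $G$. On the domain, $G\beta_{S^c}\sim N(0,\|\beta_{S^c}\|^2I_n)$ gives

$$E_G\,e^{-L(\beta)/8}\le(1+\|\beta_{S^c}\|^2/4)^{-n/2}\le2^np^{-(\ell-\xi)n}.$$

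By (A.3), the $\tilde\Pi$-mass of the domain is at most

$$\sum_{k\ge xn}\Big(\frac{2e\theta p}{\omega k}\Big)^k\le p^{-\{(a-1+\alpha)x+o(1)\}n}.$$

Markov's inequality and (B.1) now show that, with probability tending to one,

$$\frac{\log N(A(x,y))}{n\log p}\le y\nu-\nu_P-(a-1+\alpha)(x-f)+\xi+o(1). \tag{B.6}$$

By (B.2), the complement of $\mathcal T_r$ is $A(f-\xi,1)$.

*Step 2: Below the threshold.* Let $\nu<\nu_M$ and take $\xi$ small. If $\hat\beta\notin\mathcal T_r$, then (B.2) and (B.5) give $W\le-cn\log p$, which contradicts (A.6). Hence $\hat\beta\in\mathcal T_r$.

Let $\nu<\nu_P$ and take $\xi$ small. By (B.6), the complement of $\mathcal T_r$ has $N$-mass at most $p^{-cn}$, which is negligible by (A.6). In both cases, Lemma A.2 gives part (i).

*Step 3: A competitor.* Let $b^\star$ maximize $\Psi$ and put $v=X_S(\beta_0-b^\star)$. Since $\Psi(b^\star)\ge0$, we have

$$\|v\|\le\tau|\beta_0|\le\sqrt n\,p^{\ell+o(1)}.$$

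For any $\zeta'>0$, Lemma B.4 supplies, with probability tending to one, a vector $b=(b^\star,u)$ with

$$L(b)\le n,\qquad \|b\|_0\le q+(f+\zeta')n,\qquad s(b)\ge\lambda_1D-\zeta'\lambda_1|\beta_0|.$$

In particular, $\log\Lambda(b)\ge-2n$. As $\zeta'$ is arbitrary, Lemma A.1 and (4.3) give

$$\frac W{n\log p}\ge\nu-\nu_M-o_P(1),\qquad \frac{\log N(\mathbb R^p)}{n\log p}\ge\nu-\nu_P-o_P(1). \tag{B.7}$$

*Step 4: Above the threshold.* We may assume $\zeta<1$. Let $\nu>\nu_M$. A mode in $\mathcal T_r$ would have $W\le11r\log p=o(n\log p)$, contrary to (B.7). Thus $\hat q>(f-\xi)n$. Comparing (B.5) with (B.7),

$$\lambda_1\{D-\Psi(\hat\beta_S)_+\}+(B_M-\log2)(\hat q-fn)\le o_P(n\log p).$$

The first term is nonnegative, and the second is at least $-C\xi n\log p$. Taking $\xi$ small relative to $\zeta$ proves both claims for the mode.

Let $\nu>\nu_P$. By (A.8), $N(\mathcal T_r)\le p^{o(n)}$ with probability tending to one, which is negligible by (B.7). For $\xi$ small relative to $\zeta$, (B.6) and (B.7) show that $A(f+\zeta,1)$ and $A(f-\xi,1-\zeta)$ are negligible as well. This proves the claims for the posterior. The bound on the estimation error follows from $|\beta-\beta_0|\ge\Psi(\beta_S)$.

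Finally, let the true vector be $c_p\beta_0$. The competitor $b+(c_p-1)\beta_0$ has the same prediction error and the same bound on its support as before. By the triangle inequality, its saving $s$ is at least as large. Hence (B.7) still holds. Neither Lemma A.2 nor (B.2) restricts the signal, so $\mathcal T_r$ is again excluded, and the lower bound on $|\gamma(\beta)|$ follows. ∎

### B.4 Proof of Corollary 1

(i) Lemma B.1(b) and $\|X_S\Theta_S\|\ge\mu|\Theta_S|$ give

$$|\Theta_{S^c}|\ge(\sqrt\rho-o(1))|\Theta_S|-2\|X\Theta\|/\tau.$$

For $\rho>1$, it follows that $|\Theta_S|-|\Theta_{S^c}|+\omega|\Theta|\le2\|X\Theta\|/\tau$ for all $\Theta$. Thus $\mathcal E^+\le4\lambda_1^2/(\tau^2\log p)=O(q)$, and Theorem 1(i) applies.

(ii) Take $h$ with $|h|=1$ and $\|X_Sh\|=\mu$. Lemma B.4 represents $X_Sh$ by the columns of $G$ with ℓ₁ norm at most $(1+\zeta)\mu/\tau$ and a residual of norm $o(1)$. With probability tending to one, all $n$ singular values of $G$ exceed $\sqrt p/2$. The residual can then be removed exactly at an additional ℓ₁ cost $o(1)$. For small $\zeta$, this produces a null vector with $|\Theta_{S^c}|<|\Theta_S|$, so that $\tilde\phi(S)=0$.

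Next, $\Psi(b)\le(1-\mu/\tau)(|\beta_0|-|b|)_+$ for every $b$, while $\Psi(0)\sim(1-\sqrt\rho)|\beta_0|$. This determines $D$. It also shows that $\Psi(b)\ge(1-\zeta/2)D$ implies $|b|\le\zeta|\beta_0|$ for large $p$. ∎
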